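# THE PRICE OF WITHIN-SUBJECT DEPENDENCE IN BANDWIDTH SELECTION FOR A RECURRENT EVENT PROCESS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how closely an estimator can match the best kernel estimator of the intensity of a censored recurrent event process, when each subject has at most $c$ events with arbitrary dependence. The benchmark is the smallest MISE of the boundary-reflected estimator with known censoring weights, plus the parametric term $\|\lambda\|^2/n$. Censoring is independent, and the survival functions of death and censoring are bounded below, the latter by a known constant. For a regular kernel of exact order $\ell$ and $n\ge 4c^{3/2}$ subjects, the best worst-case ratio of the MISE to this benchmark has order $c^{2\ell/(4\ell+1)}$. This is $c^{4/9}$ for the Epanechnikov kernel. The lower bound covers all estimators, and a Goldenshluger–Lepski rule with a new penalty attains it over all square-integrable intensities. For $n\ge 4c^2$, any estimator with a bounded ratio on single-event data has a ratio of order at least $c$ on data with $c$ events, and we determine the whole trade-off. A pointwise lower bound is also given.

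*Key words and phrases:* Adaptive estimation, bandwidth selection, censoring, lower bound, oracle inequality, recurrent event process.

## 1. Introduction

In studies of repeated infections, seizures or failures, the events of one subject are seldom independent. They may be evenly spread or come in bursts, and a few subjects may account for many of them. The marginal intensity $\lambda$, or rate function, is attractive because it can be estimated without modelling this dependence. The amount of smoothing it needs does depend on the dependence, however. We determine here what it costs to choose that amount from the data.

Kernel estimators of $\lambda$ without a Poisson assumption were studied by Chiang, Wang, and Huang (2005). Bouaziz, Comte, and Guilloux (2013), hereafter BCG, allowed for a terminal event and selected the bandwidth by the method of Goldenshluger and Lepski (2011). They controlled dependence through a bound $c$ on the number of events per subject, their $c_\tau$. Their penalties have order $c/(nh)$ for the Mean Integrated Squared Error (MISE) and $c\log(n)/(nh)$ for the pointwise error. The factor $c$ corresponds to all events of a subject falling in one window. When events are well separated, it is absent from the true variance. One may therefore hope to remove it by estimating the variance from the independent subjects.

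For independent observations, such hopes are justified. Cross-validation is asymptotically optimal for bounded densities (Stone (1984)). For these densities, Lacour, Massart, and Rivoirard (2017) obtained nonasymptotic inequalities with leading constant near one, and Lacour and Massart (2016) studied the minimal Goldenshluger–Lepski penalty. Birgé (2014) showed that the supremum norm cannot be eliminated from general $\mathbb L_2$ model selection bounds, although it can in special cases. More recently, Breuil and Kaakaï (2025) extended the approach of BCG to hazard rates and associated kernels, and Shimizu (2024) studied bandwidth choice for regression under cluster sampling. To our knowledge, the dependence of the best oracle constant on the number of events per subject has not been determined.

We show that the factor $c$ can be reduced, but only to a fractional power. Under the assumptions of Section 2, and relative to the oracle risk (3.2), the best constant for a kernel of order $\ell$ has order $c^{2\ell/(4\ell+1)}$ whenever $n\ge4c^{3/2}$. If $n\ge 4c^2$ and the procedure must also have a bounded constant on single-event data, then the full factor $c$ is unavoidable. These are worst-case statements at each sample size. For bounded intensities, we also show that $c$ can be moved into a remainder of order $c\log(2c)\|\lambda\|_\infty/n$.

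The lower bound comes from a gap in the pooled event times. The gap may be a true dip of the intensity, or it may be filled by the bursts of subjects too rare to have been sampled. Arguments based on unseen rare outcomes go back to Bahadur and Savage (1956); see also Devroye et al. (2016). Trade-offs between risks at two laws are familiar from Lepski (1990) and Brown and Low (1996). Our contribution is to identify the resulting order for bandwidth selection and to prove that no other dependence structure is worse.

Section 2 sets out the model. Section 3 defines the oracle and states the lower bounds. Section 4 gives the selection rule and the matching upper bounds, and Section 5 discusses their scope. The proofs are in Section 6, with two technical lemmas in Section 7.

## 2. Notation and Assumptions

### 2.1. Notation

Time is scaled so that the study interval is $[0,1]$. We write $\|\cdot\|_q$ for the $\mathbb L_q$ norm and $\|\cdot\|=\|\cdot\|_2$. An integrable function is identified with the measure of which it is the density, and a counting process with its counting measure on $[0,1]$.

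The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the kernel and on the numbers $c_F,c_G$ below. They never depend on $n$, $c$, the law of the data, or the tuning parameter $a$.

### 2.2. Process assumptions

Let $N^*$ count the recurrent events, which cease at the terminal time $D$, and let $C$ be the censoring time. The data are $n$ independent copies of
$$D\wedge C,\qquad I(D\le C),\qquad N(\cdot)=N^*(\cdot\wedge C).$$
The distribution functions of $D$ and $C$ are $F$ and $G$. Fix $c_F,c_G\in(0,1]$, with $c_G$ known. For an integer $c\ge1$, let $\mathcal P_c$ be the set of laws satisfying the following.

**Assumption 1.**

(i) $C$ is independent of $(N^*,D)$, and $\mathbb P[D=C]=0$;

(ii) $1-F(1)\ge c_F$ and $1-G(1)\ge c_G$;

(iii) $N^*(1)\le c$ almost surely;

(iv) $\mathbb E[N^*(t)]=\int_0^t\lambda(s)ds$ on $[0,1]$, with $0<\|\lambda\|<\infty$.

The classes $\mathcal P_c$ increase with $c$. Neither smoothness nor boundedness of $\lambda$ is assumed.

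### 2.3. Kernel assumptions

**Assumption 2.** The kernel $K$ is even, has bounded variation, vanishes outside $[-1,1]$, and integrates to one. For some integer $\ell\ge2$, its Fourier transform $\Phi(u)=\int K(t)\cos(ut)dt$ satisfies
$$|1-\Phi(u)|\asymp\min(|u|^\ell,1),\qquad u\in\mathbb R.$$

Any even probability density of bounded variation on $[-1,1]$ qualifies with $\ell=2$. If $\Phi_0$ is the transform of such a density, then $\Phi(u)=1-\{1-\Phi_0(u/r)\}^r$ gives an example with $\ell=2r$. Throughout,
$$\gamma=\frac{2\ell}{2\ell+1}.$$

We handle the endpoints by the usual reflection. With $K_h=K(\cdot/h)/h$ and $\nu$ a finite signed measure on $[0,1]$, put
$$K_h*\nu(t)=\int\sum_{m\in\mathbb Z}\{K_h(t-s+2m)+K_h(t+s+2m)\}\,d\nu(s),\qquad t\in[0,1].\tag{2.1}$$
On $(h,1-h)$, the region considered by BCG, this is ordinary convolution. Let $\nu_k$ be the coefficients of $\nu$ in the basis $1,\sqrt2\cos(\pi t),\sqrt2\cos(2\pi t),\dots$ Then $K_h*\nu$ has coefficients $\Phi(\pi kh)\nu_k$. In particular, these operators commute and have $\mathbb L_2$ operator norm at most $\|K\|_1$.

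## 3. The Oracle Risk and Lower Bounds

### 3.1. Kernel estimator and oracle

Let $\hat G$ be the Kaplan–Meier estimator of $G$, and set
$$dX_i(t)=\frac{dN_i(t)}{1-G(t-)},\qquad \bar X=\frac1n\sum_{i=1}^nX_i,\qquad d\hat\nu(t)=\frac1n\sum_{i=1}^n\frac{dN_i(t)}{\max\{1-\hat G(t-),c_G\}}.$$
With $W=1/c_G$, Assumption 1 gives
$$\mathbb E[X_i]=\lambda,\qquad N_i\le X_i\le WN_i.\tag{3.1}$$
Up to reflection and the way the weights are kept finite, $\hat\lambda_h=K_h*\hat\nu$ is the estimator of BCG and $\tilde\lambda_h=K_h*\bar X$ is their pseudo-estimator. The oracle knows both $G$ and the best bandwidth. Its risk is defined as
$$\mathcal O_n(P)=\inf_{0<h\le1}\mathbb E\|\tilde\lambda_h-\lambda\|^2+\frac{\|\lambda\|^2}{n}.\tag{3.2}$$
The last term allows for the estimation of $G$ and keeps $\mathcal O_n(P)$ positive. The oracle constant of an arbitrary estimator $\bar\lambda$ is
$$\rho_{n,c}(\bar\lambda)=\sup_{P\in\mathcal P_c}\frac{\mathbb E\|\bar\lambda-\lambda\|^2}{\mathcal O_n(P)}.$$

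We measure stochastic errors with the inner product
$$\langle\nu,\nu'\rangle_h=\sum_{k\ge0}\frac{\nu_k\nu'_k}{1+\pi^2k^2h^2}$$
and its norm $\|\cdot\|_{(h)}$, whose properties are collected in Lemma 1 of Section 7. Put
$$b(h)=\|K_h*\lambda-\lambda\|,\qquad v(h)=\frac1n\mathbb E\|N\|_{(h)}^2,\qquad R(h)=b(h)^2+v(h)+\frac{\|\lambda\|^2}n.$$
By Assumption 2 and Lemma 1, for $x\ge1$,
$$b(xh)\lesssim x^\ell b(h),\qquad v(xh)\le v(h)\le x\,v(xh).\tag{3.3}$$
Let $\mathcal H=\{1,2^{-1},2^{-2},\dots\}$.

**Proposition 1.** *Under Assumptions 1 and 2,*
$$\mathcal O_n(P)\asymp\inf_{0<h\le1}R(h)\asymp\min_{h\in\mathcal H}R(h).$$

**Proof.** We have
$$\mathbb E\|\tilde\lambda_h-\lambda\|^2=b(h)^2+n^{-1}\mathbb E\|K_h*X_1\|^2-n^{-1}\|K_h*\lambda\|^2.$$
The second term has order $v(h)$, by (3.1) and Lemma 1(b),(d). The subtracted term is at most $\|K\|_1^2\|\lambda\|^2/n$. This gives the first equivalence, and (3.3) gives the second. The minimum exists because $v(h)\to\infty$ as $h\to0$, by Lemma 1(c). ∎

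### 3.2. Lower bound for the MISE

**Theorem 1.** *Let Assumption 2 hold, let $1\le a\le c$ and $n\ge4c^2/a$, and put $\theta=2c^2/(an)$. There are laws $P_0\in\mathcal P_c$ and $P_1\in\mathcal P_1$, with infinitely differentiable intensities $\lambda_0,\lambda_1$ of maximum $\theta$, such that*
$$\mathcal O_n(P_0)\lesssim\frac ac\cdot\frac{c\theta}n,\qquad\mathcal O_n(P_1)\lesssim a^{-\gamma}\cdot\frac{c\theta}n,\tag{3.4}$$
*whereas every estimator $\bar\lambda$ satisfies*
$$\max_{j=0,1}\mathbb E_{P_j}\|\bar\lambda-\lambda_j\|^2\ge\frac{c\theta}{48n}.\tag{3.5}$$
*Consequently, there is $\kappa_0>0$, depending only on $K$ and $c_G$, such that*
$$a^{-\gamma}\rho_{n,1}(\bar\lambda)+\frac ac\,\rho_{n,c}(\bar\lambda)\ge\kappa_0.\tag{3.6}$$

**Remark 1.** Neither law has censoring or death in $[0,1]$. The intensities differ only on $[3/8,5/8]$, and (3.4) is obtained with $h\le1/8$. The result therefore also holds for the unreflected estimator with loss integrated over $[1/8,7/8]$.

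**Example 1.** Take the Epanechnikov kernel, $a=c^{5/9}$ and $n=\lceil4c^{13/9}\rceil$. Then $\theta$ is close to $1/2$ for large $c$. Under each of the two laws, some bandwidth gives a MISE of $O(n^{-8/13})$. Yet every estimator has a MISE of order at least $n^{-4/13}$ under one of them.

### 3.3. Lower bound for the MSE

The same construction applies to the Mean Squared Error (MSE) at $t_0=1/2$.

**Theorem 2.** *For each $L_0>0$ there is $\kappa_1=\kappa_1(L_0,\ell)$ with the following property. Let $0<B\le n/(4\kappa_1)$. Suppose that, for every law in $\mathcal P_1$ with an infinitely differentiable intensity bounded by one,*
$$\mathbb E\big[(\bar\lambda(t_0)-\lambda(t_0))^2\big]\le\inf_{0<h\le1/8}\Big\{L_0\|\lambda^{(\ell)}\|_\infty^2h^{2\ell}+\frac B{nh}\Big\}.\tag{3.7}$$
*Then, for every $c\ge1$, there is a law in $\mathcal P_c$ with $\lambda\equiv1/2$ under which*
$$\mathbb E\big[(\bar\lambda(t_0)-1/2)^2\big]\ge\frac1{32}\exp\Big(-\frac{\kappa_1B}c\Big).$$

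An MSE of at most $n^{-\delta}$ at constant intensities thus requires $B\ge c(\delta\log n-\log32)/\kappa_1$. In an inequality of the form (3.7), the product $c\log n$ in the pointwise penalty of BCG must be paid even at laws with a single event. The proof uses (3.7) at $h=64B/n$, so it does not cover inequalities restricted to much larger bandwidths.

## 4. Adaptive Estimation of $\lambda$

### 4.1. Global bandwidth selection

For $a\ge1$, define the penalty
$$\hat V(h)=\frac\kappa{n^2}\sum_{i=1}^n\Big\{\|K_h*N_i\|^2+a\Big(\frac1h-1\Big)N_i(1)\Big\}.\tag{4.1}$$
The first term measures the clustering seen in the sample. The second is essentially $a$ times a Poisson variance, and it protects against clustering that has not been seen. We insert (4.1) in the Goldenshluger–Lepski rule:
$$A(h)=\sup_{h'\in\mathcal H}\big\{\|\hat\lambda_{h'}-K_h*\hat\lambda_{h'}\|^2-\hat V(h')\big\}_+,$$
$$\hat h=\operatorname*{argmin}_{h\in\mathcal H}\{A(h)+\hat V(h)\},\qquad\lambda_a^*=\hat\lambda_{\hat h}.$$
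The proof below shows that a minimizer exists almost surely, and we take the largest. For given $a$, the rule does not use $c$.

**Theorem 3.** *Under Assumption 2, one can fix $\kappa$, depending only on $K$ and $c_G$, so that for all $n\ge1$, $c\ge1$, $a\ge1$ and $P\in\mathcal P_c$,*
$$\mathbb E\|\lambda_a^*-\lambda\|^2\lesssim\Big(a^\gamma+\frac ca\Big)\mathcal O_n(P).\tag{4.2}$$
*If $\lambda$ is bounded, then also*
$$\mathbb E\|\lambda_a^*-\lambda\|^2\lesssim a^\gamma\,\mathcal O_n(P)+\frac{c\log(2c)\|\lambda\|_\infty}n.\tag{4.3}$$

**Remark 2.** To estimate $\lambda$ only in the interior, take a smooth taper $0\le\omega\le1$ supported inside $(0,1)$. Replace $\hat\nu$ by $\omega\hat\nu$ and keep (4.1). The inequality $N_i\le X_i$ is used only in Proposition 1. Hence Theorem 3 holds for the target $\omega\lambda$, with $\mathcal O_n(P)$ replaced by $\min_{\mathcal H}R(h)$ computed for that target. This removes the boundary bias.

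### 4.2. Optimality

**Corollary 1.** *Under Assumption 2, for all $c\ge1$ and $n\ge4c^{3/2}$,*
$$\inf_{\bar\lambda}\rho_{n,c}(\bar\lambda)\asymp c^{2\ell/(4\ell+1)}.$$
*This order is attained by $\lambda_a^*$ with $a=c^{(2\ell+1)/(4\ell+1)}$.*

**Proof.** For this $a$ we have $a^\gamma=c/a=c^{2\ell/(4\ell+1)}$ and $4c^2/a\le4c^{3/2}$. Apply (4.2), and then (3.6) together with $\rho_{n,1}\le\rho_{n,c}$. ∎

For the Epanechnikov kernel, the Poisson variance is thus multiplied by $c^{5/9}$, where BCG multiply it by $c$. The next result shows that, up to constants, the rules $\lambda_a^*$ exhaust the attainable trade-offs.

**Corollary 2.** *Let Assumption 2 hold and $n\ge4$. For every estimator $\bar\lambda$ with $\rho_{n,1}(\bar\lambda)<\infty$, there is $a\ge1$ such that, simultaneously for all $c\le\sqrt n/2$,*
$$\rho_{n,c}(\lambda_a^*)\lesssim a^\gamma+\frac ca\lesssim\rho_{n,c}(\bar\lambda).$$
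*Moreover, for these $c$,*
$$\rho_{n,1}(\bar\lambda)^{1+1/(2\ell)}\,\rho_{n,c}(\bar\lambda)\gtrsim c.$$

**Proof.** Put $a=\{2\rho_{n,1}(\bar\lambda)/\kappa_0\}^{1/\gamma}$. The case $c=1$ of (3.6) shows that $a\ge1$. We always have $\rho_{n,c}(\bar\lambda)\ge\rho_{n,1}(\bar\lambda)=\kappa_0a^\gamma/2$. If $a\le c$, then (3.6) gives $\rho_{n,c}(\bar\lambda)\ge\kappa_0c/(2a)$. If $a>c$, the same bound holds because $c/a<1\le a^\gamma$. Both claims follow, using (4.2). ∎

In particular, $\lambda_1^*$ has a bounded constant on $\mathcal P_1$ and a constant $O(c)$ on $\mathcal P_c$. For $n\ge4c^2$, no estimator with the first property improves the order of the second.

## 5. Concluding Remarks

There are two ways to pay for unknown within-subject dependence. One is a multiplicative constant of order $c^{2\ell/(4\ell+1)}$. The other, given by (4.3) with $a=1$, is a constant free of $c$ together with an additive term of order $c\log(2c)\|\lambda\|_\infty/n$.

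This additive term is optimal up to $\log(2c)$. Indeed, suppose that $n\ge4c^{3/2}$ and that the leading constant is below a small multiple of $c^{2\ell/(4\ell+1)}$. Then (3.4) and (3.5) show that a remainder $B\|\lambda\|_\infty/n$ needs $B\gtrsim c$.

The lower bounds apply to all procedures, including cross-validation and the bootstrap at the subject level. The least favorable laws depend on $n$, as (4.3) shows they must when the intensity is bounded and $n\mathcal O_n(P)\to\infty$. We have determined orders only, and have not calibrated $\kappa$ for practical use.

## 6. Proofs

### 6.1. Proof of Theorem 1

Fix an infinitely differentiable $\phi$ supported in $[-1,1]$, with $0\le\phi\le1$, $\phi(0)=1$ and $\int\phi=1$. Then $\int\phi^2\ge1/2$. For $0<w\le1/8$ and $0<\theta\le1/2$, let
$$\phi_w(t)=\phi\Big(\frac{t-1/2}w\Big),\qquad q=\frac{\theta w}c.$$
Set $D=2$ and $C=3$, and define two laws.

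- Under $P_1$, a subject has one event with probability $\theta(1-w)$, drawn from the density $(1-\phi_w)/(1-w)$. Otherwise the subject has no event.
- Under $P_0$, the same outcome occurs with the same probability. With a further probability $q$, the subject instead has $c$ independent events drawn from $\phi_w/w$. Otherwise the subject has no event.

The intensities are $\lambda_1=\theta(1-\phi_w)$ and $\lambda_0=\theta$. The law $P_0$ is obtained from $P_1$ by moving mass $q$ away from the empty outcome, which has $P_1$-probability at least $1/2$. Hence, as measures,
$$P_0^{\otimes n}\ge(1-2q)^nP_1^{\otimes n}.\tag{6.1}$$

Now take $w=a/(8c)$ and $\theta=2c^2/(an)$, and write $\Delta=c\theta/n$. Then $q=1/(4n)$, so $(1-2q)^n\ge1/2$. Also $\theta^2w=\Delta/4$. By (6.1),
$$2\mathbb E_{P_0}\|\bar\lambda-\lambda_0\|^2+\mathbb E_{P_1}\|\bar\lambda-\lambda_1\|^2\ge\frac12\|\lambda_0-\lambda_1\|^2\ge\frac\Delta{16},$$
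which proves (3.5).

Under $P_0$ the bias vanishes, and $\mathbb E[N(1)^2]\le\theta+qc^2=\theta(1+a/8)$. Lemma 1(c) gives $R(1/8)\lesssim a\theta/n=(a/c)\Delta$.

Under $P_1$, take $h=\eta w$ with $\eta=a^{-1/(2\ell+1)}$. As $\lambda_1$ is constant near the endpoints, Parseval's identity gives
$$b(h)^2\lesssim h^{2\ell}\|\lambda_1^{(\ell)}\|^2\lesssim\eta^{2\ell}\theta^2w\le a^{-\gamma}\Delta.$$
Moreover, $v(h)\le2\theta/(n\eta w)=16a^{-\gamma}\Delta$ and $\|\lambda_1\|^2/n\le\Delta/c\le a^{-\gamma}\Delta$. Proposition 1 yields (3.4), and (3.6) follows from (3.4) and (3.5). ∎

### 6.2. Proof of Theorem 2

Choose $\eta\in(0,1]$ with $L_0\|\phi^{(\ell)}\|_\infty^2\eta^{2\ell}\le1/64$, and put $\kappa_1=128/\eta$. Use the laws of Section 6.1 with $\theta=1/2$ and $w=\kappa_1B/(2n)\le1/8$.

We have $\lambda_1(t_0)=0$. Taking $h=\eta w=64B/n$ in (3.7) gives $\mathbb E_{P_1}[\bar\lambda(t_0)^2]\le1/32$. The event $\{|\bar\lambda(t_0)|\le1/4\}$ therefore has probability at least $1/2$ under $P_1$.

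Since $q=w/(2c)\le1/16$, we have $(1-2q)^n\ge e^{-4nq}=e^{-\kappa_1B/c}$. By (6.1), the same event has probability at least $e^{-\kappa_1B/c}/2$ under $P_0$. On it, the squared error is at least $1/16$. ∎

### 6.3. A uniform bound on the stochastic error

Let $h_*$ minimize $R$ over $\mathcal H$, and write $R_*=R(h_*)$. Define
$$Z_h=\|\bar X-\lambda\|_{(h)}^2,\qquad y_i(h)=\frac1{n^2}\Big\{\|N_i\|_{(h)}^2+\frac{aN_i(1)}h\Big\},\qquad S(h)=\sum_{i=1}^ny_i(h).$$
By Lemma 1, both $Z_h$ and $S(h)$ are nonincreasing in $h$, and
$$S(h/2)\le2S(h),\qquad\mathbb E[Z_h]\le W^2v(h).\tag{6.2}$$
If at least one event is observed, then $S(h)\to\infty$ as $h\to0$.

**Proposition 2.** *Under Assumptions 1 and 2, let $\kappa_2=512W^2+4$ and*
$$\Xi=Z_1+\sup_{h\in\mathcal H}\{Z_h-\kappa_2S(h)\}_+.$$
*Then*

(a) $\mathbb E[\Xi]\lesssim\{c/a+\log(2c)\}R_*$;

(b) $\mathbb E[\Xi]\lesssim R_*+c\log(2c)\|\lambda\|_\infty/n$, *if $\lambda$ is bounded.*

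**Proof.** The variable $S(h)$ need not be close to its mean, so we work separately on the events
$$\Omega_{h,s}=\{s/2<S(h)\le s\}.$$
In Steps 1 to 3, $h\in\mathcal H$ and $s\ge\|\lambda\|^2/n$ are deterministic. Put
$$I_i=I(y_i(h)\le s),\qquad\mu=n\,\mathbb E[\min\{y_1(h)/s,1\}],\qquad p=\mathbb P[N(1)\ge1].$$
Then
$$n\,\mathbb P[I_1=0]\le\mu,\qquad n\,\mathbb E[y_1(h)I_1]\le\mu s.\tag{6.3}$$

*Step 1: the probability of $\Omega_{h,s}$.* Since $1-e^{-u}\ge\min(u,1)/2$ for $u\ge0$,
$$\mathbb P[\Omega_{h,s}]\le e\,\big(\mathbb E[e^{-y_1(h)/s}]\big)^n\le e^{1-\mu/2}.\tag{6.4}$$
On $\Omega_{h,s}$ we have $\sum_i\min\{y_i(h)/s,1\}>1/2$, so also $\mathbb P[\Omega_{h,s}]\le2\mu$.

Let $z=a/(n^2hs)$. By Lemma 1(c), a subject with at least one event has $z\le y_i(h)/s\le3c^2z$. If $z>1$, then $\Omega_{h,s}$ is empty. Otherwise $npz\le\mu\le3c^2npz$. In both cases,
$$\mathbb P[\Omega_{h,s}]\le\min\{1,\ 6c^2npz,\ e^{1-npz/2}\}.$$
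The number $npz$ doubles when $h$ is halved. It lies in $[c^{-2},1]$ for at most $1+2\log_2c$ bandwidths, and outside this range the bound decays at least geometrically. Hence, for each $s$,
$$\sum_{h\in\mathcal H}\mathbb P[\Omega_{h,s}]^{1/8}\lesssim\log(2c).\tag{6.5}$$

*Step 2: truncation.* Write $\lambda=f_1+f_2$, where $f_1$ and $f_2$ are the nonnegative densities of $\mathbb E[X_1I_1]$ and $\mathbb E[X_1(1-I_1)]$. Set
$$\xi_i=\frac{X_iI_i}n,\qquad\zeta_i=\xi_i-\frac{f_1}n,\qquad\sigma^2=n^2\,\mathbb E\langle\zeta_1,\zeta_2\rangle_h^2,\qquad M=\|f_2\|_{(h)}^2.$$
The $\zeta_i$ are centered, and $\|\xi_i\|_{(h)}^2\le W^2y_i(h)I_i$. On $\Omega_{h,s}$ every $I_i$ equals one. On this event, therefore, $\bar X-\lambda=\sum_i\zeta_i-f_2$ and
$$\sum_i\|\zeta_i\|_{(h)}^2\le2W^2s+2\|\lambda\|^2/n\le4W^2s.$$
Lemma 2 provides a variable $Y\ge0$ with $\mathbb E[Y^4]\lesssim\sigma^4$ such that $Z_h\le256W^2s+2Y+2M$ on $\Omega_{h,s}$. As $S(h)>s/2$ there,
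$$\{Z_h-\kappa_2S(h)\}_+\le2(Y+M-s)_+\le2s^{-2}(Y+M)^3.$$
Hölder's inequality gives
$$e(h,s):=\mathbb E\big[\{Z_h-\kappa_2S(h)\}_+I(\Omega_{h,s})\big]\lesssim s^{-2}(\sigma+M)^3\,\mathbb P[\Omega_{h,s}]^{1/4}.\tag{6.6}$$

*Step 3: bounds on $\sigma$ and $M$.* For a deterministic level $L\ge0$, put
$$\Theta=\frac{cL}n,\qquad r=\int_{\{\lambda>L\}}\lambda^2.$$
We claim that
$$\sigma^2\lesssim\Theta\min\{\mu s,v(h)\}+sr,\qquad M\lesssim\mu\min\{\Theta,v(h)\}+r.\tag{6.7}$$

Let $\xi_i^-$ and $\xi_i^+$ be the restrictions of $\xi_i$ to $\{\lambda\le L\}$ and $\{\lambda>L\}$. In the Hilbert space defined by $\langle\cdot,\cdot\rangle_h$, the number $\sigma$ is the Hilbert–Schmidt norm of $n\mathbb E[\zeta_1\otimes\zeta_1]$. In the order of positive operators,
$$\mathbb E[\zeta_1\otimes\zeta_1]\preceq\mathbb E[\xi_1\otimes\xi_1]\preceq2\mathbb E[\xi_1^-\otimes\xi_1^-]+2\mathbb E[\xi_1^+\otimes\xi_1^+].$$
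The Hilbert–Schmidt norm is monotone on positive operators. Thus $\sigma\le2\sigma_-+2\sigma_+$, where $\sigma_\pm^2=n^2\mathbb E\langle\xi_1^\pm,\xi_2^\pm\rangle_h^2$.

With $g_h$ as in (7.1), let $u(t)=\int g_h(t,t')d\xi_1^-(t')$. Its cosine coefficients show that $\|u\|\le\|\xi_1^-\|_{(h)}\le\|\xi_1\|_{(h)}$. The measure $\xi_2^-$ has mass at most $Wc/n$ and mean density at most $L/n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[\langle\xi_1^-,\xi_2^-\rangle_h^2\,\big|\,\xi_1\big]\le\frac{Wc}n\,\mathbb E\Big[\int u^2d\xi_2^-\,\Big|\,\xi_1\Big]\le\frac{WcL}{n^2}\|\xi_1\|_{(h)}^2.$$
With (6.3), this yields $\sigma_-^2\le W^3\Theta\min\{\mu s,v(h)\}$.

Next, $0\le\langle\xi_1^+,\xi_2^+\rangle_h\le W^2s$. By independence,
$$\sigma_+^2\le W^2s\,n^2\,\mathbb E\langle\xi_1^+,\xi_2^+\rangle_h=W^2s\,\|f_1I(\lambda>L)\|_{(h)}^2\le W^2sr.$$
This proves the first part of (6.7).

For the second part, (6.3) gives $\|f_2\|_1\le Wc\mu/n$. Since $0\le f_2\le\lambda$,
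$$M\le\|f_2\|^2\le L\|f_2\|_1+r\le W\mu\Theta+r.$$
Also, for every $h'>0$, the Cauchy–Schwarz inequality gives
$$\|f_2\|_{(h')}^2\le\mathbb P[I_1=0]\;\mathbb E\|X_1\|_{(h')}^2\le W^2\mu\,v(h').\tag{6.8}$$
Taking $h'=h$ completes the proof of (6.7).

*Step 4: summation for (a).* Put
$$x_0=\max(1,c/a),\qquad\mathcal H'=\{h\in\mathcal H:h\le h_*/x_0\},\qquad s_0=R_*.$$
Let $h\in\mathcal H'$ and $s\ge s_0$. Write $x=h_*/h$ and $\delta=x_0/x\le1$. We apply Step 3 with
$$L=2\|K_{h_*}*f_1\|_\infty.$$
By (2.1), $L\lesssim\|f_1\|_1/h_*$. The second term of $y_1(h)$ and (6.3) give
$$\|f_1\|_1\le W\,\mathbb E[N_1(1)I_1]\le\frac{Wnh\mu s}a.$$
Therefore $\Theta\lesssim\mu\delta s$.

On $\{\lambda>L\}$ we have $\lambda\le2|\lambda-K_{h_*}*f_1|$. By Lemma 1(d) and (6.8) with $h'=h_*$,
$$r\le8b(h_*)^2+8\|K_{h_*}*f_2\|^2\lesssim(1+\mu)R_*.$$
Finally, $v(h)\le xR_*$ by (3.3). Substituting in (6.7), and using $\delta\le1$ and $R_*\le s$, we get
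$$\sigma^2+M^2\lesssim(1+\mu)^4\big\{\delta s\min(s,xR_*)+sR_*\big\}.$$
By (6.4), $(1+\mu)^6\,\mathbb P[\Omega_{h,s}]^{1/8}$ is bounded by a numerical constant. Hence (6.6) becomes
$$e(h,s)\lesssim\delta^{3/2}\min\big\{s,(xR_*)^{3/2}s^{-1/2}\big\}+R_*^{3/2}s^{-1/2}\,\mathbb P[\Omega_{h,s}]^{1/8}.$$

We sum this over $s=2^js_0$, $j\ge1$, and over $h\in\mathcal H'$. For the first term, the sum over $s$ is at most a constant times $\delta^{3/2}xR_*=\delta^{1/2}x_0R_*$. The remaining sum over $h$ is geometric. For the second term, we sum first over $h$, using (6.5), and then over $s$. Thus the variable
$$\Sigma=\sum_{h\in\mathcal H'}\{Z_h-\kappa_2S(h)\}_+I(S(h)>s_0)$$
satisfies
$$\mathbb E[\Sigma]\lesssim\{x_0+\log(2c)\}R_*.\tag{6.9}$$

*Step 5: the remaining cases.* If $h>h_*/x_0$, then $Z_h\le Z_{h_*/x_0}$. The latter has mean at most $W^2x_0R_*$, by (6.2) and (3.3). Likewise $\mathbb E[Z_1]\le W^2R_*$.

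Suppose that $h\in\mathcal H'$ and $0<S(h)\le s_0$. Let $h'<h$ be the largest element of $\mathcal H$ with $S(h')>s_0$. Then $h'\in\mathcal H'$, and $S(h')\le2s_0$ by (6.2). Hence
$$Z_h\le Z_{h'}\le2\kappa_2s_0+\Sigma.$$

Lastly, $S(h)=0$ means that no event is observed. This has probability at most $e^{-np}$, and then $Z_h\le\|\lambda\|^2$ for all $h$. By Lemma 1(d) and the Cauchy–Schwarz inequality,
$$\|\lambda\|^2\lesssim b(h_*)^2+\|\lambda\|_{(h_*)}^2\le b(h_*)^2+p\,\mathbb E\|X_1\|_{(h_*)}^2\lesssim(1+np)R_*.$$
This case therefore contributes $O(R_*)$ to $\mathbb E[\Xi]$. Together with (6.9), these bounds prove (a).

*Step 6: proof of (b).* Take instead $\mathcal H'=\mathcal H$, $L=\|\lambda\|_\infty$ and $s_0=c\|\lambda\|_\infty/n$. Since $\|\lambda\|_1\le c$, we have $s_0\ge\|\lambda\|^2/n$. Now $r=0$ and $\Theta=s_0$. For $s\ge s_0$, (6.7) gives $\sigma^2+M^2\lesssim(1+\mu)^2ss_0$. By (6.4) and (6.6),
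$$e(h,s)\lesssim s_0^{3/2}s^{-1/2}\,\mathbb P[\Omega_{h,s}]^{1/8}.$$
Then (6.5) yields $\mathbb E[\Sigma]\lesssim s_0\log(2c)$. The term $Z_1$ and the bandwidths with $S(h)\le s_0$ are handled as in Step 5. ∎

### 6.4. Proof of Theorem 3

We use the inequality of Bitouzé, Laurent, and Massart (1999, Theorem 1), in the form (8.1) of BCG. For an absolute constant $\eta_0$ and all $u>0$,
$$\mathbb P\Big[\sqrt n\,\sup_{[0,1]}|(1-F)(\hat G-G)|>u\Big]\le2.5\,e^{-2u^2+\eta_0u}.$$
Thus $\varepsilon=W\sup_{[0,1]}|\hat G-G|$ satisfies $\varepsilon\le W$ and $\mathbb E[\varepsilon^2]\lesssim1/n$. Since $1-G\ge c_G$ on $[0,1]$, we have $|\hat\nu-\bar X|\le\varepsilon\bar X$ as measures. Lemma 1 gives
$$\|K_h*(\hat\nu-\lambda)\|\lesssim\|\hat\nu-\lambda\|_{(h)}\le(1+W)Z_h^{1/2}+\varepsilon\|\lambda\|.$$

For $h\le1/2$ we have $1/h-1\ge1/(2h)$. Lemma 1(d) then shows that $S(h)\lesssim\hat V(h)/\kappa$, with a constant depending only on $K$. For $h=1$ we have $Z_1\le\Xi$. We can therefore fix $\kappa$ and $\kappa_3$, depending only on $K$ and $W$, such that
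$$2(1+\|K\|_1)^2\,\|K_h*(\hat\nu-\lambda)\|^2\le\hat V(h)+\Xi'\qquad\text{for all }h\in\mathcal H,\tag{6.10}$$
where $\Xi'=\kappa_3(\Xi+\varepsilon^2\|\lambda\|^2)$.

For $h,h'\in\mathcal H$,
$$\|\hat\lambda_{h'}-K_h*\hat\lambda_{h'}\|\le\|K\|_1b(h)+(1+\|K\|_1)\|K_{h'}*(\hat\nu-\lambda)\|.$$
By (6.10), $A(h)\le2\|K\|_1^2b(h)^2+\Xi'$, which is finite almost surely by Proposition 2. If an event is observed, then $\hat V(h)\to\infty$ as $h\to0$. Otherwise the criterion vanishes identically. In both cases $\hat h$ exists.

The usual Goldenshluger–Lepski comparison now applies. Since $K_h*\hat\lambda_{\hat h}=K_{\hat h}*\hat\lambda_h$, for every $h\in\mathcal H$,
$$\begin{aligned}\|\lambda_a^*-\lambda\|^2&\le3\{A(h)+\hat V(\hat h)\}+3\{A(\hat h)+\hat V(h)\}+3\|\hat\lambda_h-\lambda\|^2\\&\le6\{A(h)+\hat V(h)\}+3\|\hat\lambda_h-\lambda\|^2\\&\lesssim b(h)^2+\hat V(h)+\Xi'.\end{aligned}$$
Taking expectations,
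$$\mathbb E\|\lambda_a^*-\lambda\|^2\lesssim R(h)+a\Big(\frac1h-1\Big)\frac{\mathbb E[N(1)]}n+\mathbb E[\Xi].\tag{6.11}$$

Let $m$ be the largest power of two not exceeding $a^{1/(2\ell+1)}$, and choose $h=\min(1,mh_*)$. By (3.3), $R(h)\lesssim m^{2\ell}R_*\le a^\gamma R_*$. The second term of (6.11) vanishes if $h=1$. Otherwise, by Lemma 1(c), it is at most $2av(h_*)/m\le4a^\gamma R_*$. Hence
$$\mathbb E\|\lambda_a^*-\lambda\|^2\lesssim a^\gamma R_*+\mathbb E[\Xi].$$
Propositions 1 and 2(b) give (4.3). Propositions 1 and 2(a) give (4.2), because $\log(2c)\lesssim c^{\gamma/(1+\gamma)}\le a^\gamma+c/a$. ∎

## 7. Technical Lemmas

**Lemma 1.** *Let $\nu,\nu'$ be finite signed measures on $[0,1]$.*

(a) *$\|\nu\|_{(h)}$ is nonincreasing in $h$, and is at most $\|\nu\|$ if $\nu\in\mathbb L_2$.*

(b) *If $|\nu|\le\nu'$, then $\|\nu\|_{(h)}\le\|\nu'\|_{(h)}$. If $\nu,\nu'\ge0$, then $\langle\nu,\nu'\rangle_h\ge0$ and $h\|\nu\|_{(h)}^2$ is nondecreasing in $h$.*

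(c) *If $\nu$ is a counting measure with $k$ points and $h\le1$, then $k/(2h)\le\|\nu\|_{(h)}^2\le2k^2/h$.*

(d) *Under Assumption 2, $\|K_h*\nu\|\lesssim\|\nu\|_{(h)}$. If $\nu\ge0$, then also $\|\nu\|_{(h)}\lesssim\|K_h*\nu\|$. The constants depend only on $K$.*

**Proof.** Part (a) follows from the definition. The function $e^{-|t|}/2$ has Fourier transform $(1+u^2)^{-1}$. Hence $\langle\nu,\nu'\rangle_h=\iint g_h\,d\nu\,d\nu'$, where
$$g_h(t,s)=\frac1{2h}\sum_{m\in\mathbb Z}\big\{e^{-|t-s+2m|/h}+e^{-|t+s+2m|/h}\big\}.\tag{7.1}$$
The function $hg_h$ is positive and nondecreasing in $h$, which gives (b). Also $g_h(t,t)\ge1/(2h)$, and $hg_h\le g_1\le\coth(1)<2$ for $h\le1$. This gives (c).

Bounded variation implies $\Phi(u)^2\lesssim(1+u^2)^{-1}$, and so the first part of (d). For the converse, choose $u_0>0$ with $|\Phi|\ge1/2$ on $[0,u_0]$, and let $x=2(1+u_0^{-2})$. Use (b), and split the series according to whether $\pi kh\le u_0$:
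$$\frac1x\|\nu\|_{(h)}^2\le\|\nu\|_{(xh)}^2\le4\|K_h*\nu\|^2+\frac{1+u_0^{-2}}{x^2}\|\nu\|_{(h)}^2.$$
The last coefficient equals $1/(2x)$, so $\|\nu\|_{(h)}^2\le8x\|K_h*\nu\|^2$. ∎

The last lemma obtains a fourth moment from second moments. As in the inequality of Hoffmann-Jørgensen (1974), the idea is that one large deviation forces two independent ones.

**Lemma 2.** *Let $\zeta_1,\zeta_2,\dots$ be i.i.d., centered, square-integrable elements of a separable Hilbert space. Put*
$$Q=\Big\|\sum_{i=1}^n\zeta_i\Big\|^2,\qquad Q_0=\sum_{i=1}^n\|\zeta_i\|^2,\qquad\sigma^2=n^2\,\mathbb E\langle\zeta_1,\zeta_2\rangle^2.$$
*Then $Y=Q\,I(Q>32Q_0)$ satisfies $Q\le32Q_0+Y$ and $\mathbb E[Y^4]\le8\cdot10^4\sigma^4$.*

**Proof.** Only the moment bound needs proof. Let $J$ be a uniformly distributed subset of $\{1,\dots,n\}$, independent of the $\zeta_i$. Write
$$\sum_{i\in J}\zeta_i=\frac12\sum_{i=1}^n\zeta_i+\chi,\qquad\sum_{i\notin J}\zeta_i=\frac12\sum_{i=1}^n\zeta_i-\chi.$$
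Given the $\zeta_i$, the mean of $\|\chi\|^2$ is $Q_0/4$. So $\|\chi\|^2\le Q_0/2$ with conditional probability at least $1/2$.

If this occurs and $Q>32Q_0$, both partial sums have norm at least $3\sqrt Q/8$. Then
$$U_J:=\sum_{i,j\in J,\ i\ne j}\langle\zeta_i,\zeta_j\rangle\ge\frac{9Q}{64}-Q_0\ge\frac Q{10},$$
and the same holds for $U_{J^c}$. Consequently,
$$\mathbb E[Y^4]\le2\cdot10^4\,\mathbb E[U_J^2U_{J^c}^2].$$
Given $J$, the variables $U_J$ and $U_{J^c}$ are independent. Since the $\zeta_i$ are centered,
$$\mathbb E[U_J^2\mid J]=2|J|(|J|-1)\,\mathbb E\langle\zeta_1,\zeta_2\rangle^2\le2\sigma^2,$$
and likewise for $J^c$. The result follows. ∎
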